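# Halving the Approximation Exponent of the 2→q Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the direction in which a data set has its largest $q$th moment. That is, we approximate the $2\to q$ norm of an arbitrary $n\times d$ matrix. For even $q\ge4$, Hopkins and Tiegel (2026) obtained the factor $d^{(q-2)/(4q)}$ in polynomial time and asked whether a better factor is achievable. We show that the exponent can be halved: for every fixed $\epsilon>0$, a deterministic polynomial-time algorithm achieves the factor $d^{(q-2)/(8q)+\epsilon}$. For the $2\to4$ norm, this improves $d^{1/8}$ to $\min(d^{1/16+\epsilon},n^{1/32+\epsilon})$. The algorithm contracts a chain of moment tensors with data points and examines the eigenvectors of the resulting reweighted scatter matrices. We certify its bound by sums of squares of constant degree, extend it to all real $q\ge3$, and apply it to robust mean estimation. For $q=4$ we also obtain the factor $d^\epsilon$ relative to a weaker benchmark, the maximum of the quadratic Christoffel function of the data.

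## 1. Introduction

Many guarantees in high-dimensional learning assume that no one-dimensional projection of the data has a large moment. For the second moment, an eigenvector computation either verifies this assumption or exposes a direction that violates it. Higher moments give stronger statistical guarantees, but no comparable procedure is known for them.

Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$, and let

$$f(x)=\sum_{j=1}^n|\langle a_j,x\rangle|^q,\qquad \|A\|_{2\to q}=\max_{\|x\|=1}f(x)^{1/q}. \tag{1}$$

An $R$-approximation algorithm returns a unit vector $v$ with $\|Av\|_q\ge\|A\|_{2\to q}/R$. We ask how small $R$ can be in polynomial time, with no assumption on $A$.

There are two obstacles. First, a large moment may be caused by many rows, each only weakly correlated with the maximizing direction. Second, an attempt to amplify this correlation cannot be monitored, since the direction is unknown. For random data one can predict the course of such an amplification, but an arbitrary matrix offers no independence to work with.

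Here we analyze an amplification procedure using only the fact that it has not yet found a better direction. This fact controls every error term that arises.

### 1.1 Previous Work

Barak et al. (2012) connected the $2\to4$ norm with small-set expansion and with optimization over separable quantum states. They showed that a constant-factor approximation in polynomial time would solve 3-SAT instances of size $N$ in time $\exp(\tilde O(\sqrt N))$. They also gave subexponential-time algorithms. Jeronimo et al. (2026) give a recent analysis of the sum-of-squares hierarchy for this problem.

Polynomial-time algorithms achieve only polynomial factors. For $q=4$, an interpolation argument of Steinberg (2005) gives $n^{1/8}$, and Guth et al. (2025) give $n^{1/12}$. After sparsifying the rows, these become $d^{1/4}$ and $d^{1/6}$, up to logarithmic factors. The closest work to ours is that of Hopkins and Tiegel (2026), who achieve $d^{(q-2)/(4q)}$ for even $q$ and apply this bound to robust estimation. To our knowledge, it is the best previous factor. They ask which factor is achievable in polynomial time and, in particular, whether variations of their algorithm can do better.

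Hopkins and Li (2018) and Kothari et al. (2018) showed that certified moment bounds lead to robust estimators and clustering algorithms. Such certificates exist for all sub-Gaussian distributions (Diakonikolas et al., 2025). When only a fixed number of moments is bounded, Hopkins and Li (2019) identify obstacles related to small-set expansion.

Several of our ingredients have earlier sources. Scatter matrices reweighted by a power of a normalized quadratic form are the basic step of the estimators of Tyler (1987) and Zhang and Lerman (2014), where the power is negative. Our Lemma 2 is an algorithmic form of the familiar induction showing that hypercontractive norms are multiplicative under tensor products (Beckner, 1975; see also King, 2003). Moitra and Wein (2019) used tensor networks to design spectral algorithms for random instances.

### 1.2 This Work

Fix a real $q\ge3$ and an integer $k\ge1$. Throughout the paper,

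$$p=q-2,\qquad m=\text{the smallest even integer}\ge p,\qquad \ell=mk+2,\qquad D=\min(d,n^{2/q}).$$

Thus $m=p$ when $q$ is even. We delete zero rows of $A$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the spectral norm.

Our algorithm collects a list of unit vectors by two operations.

**Probing a matrix.** For a positive semidefinite $d\times d$ matrix $Q$, let

$$M(Q)=\sum_{j=1}^n(a_j^TQa_j)^{p/2}\,a_ja_j^T.$$

To *probe* $Q$ is to add to the list an orthonormal eigenbasis of $Q$ and a top unit eigenvector of $M(Q)$. To probe a vector $y$ is to probe $yy^T$.

**Scanning a tensor.** Let $W$ be a tensor of order $t$ over $\mathbb R^d$. For $0\le s\le t$ and $J=(j_1,\dots,j_s)\in[n]^s$, let $W_J$ be obtained by contracting the first $s$ modes of $W$ with $a_{j_1},\dots,a_{j_s}$. For $s<t$, unfold $W_J$ along its first mode into a matrix with $d$ rows, and let $Q_J$ be this matrix times its transpose. Then

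$$\operatorname{tr}Q_J=\|W_J\|^2,\qquad a_j^TQ_Ja_j=\|W_{(J,j)}\|^2. \tag{2}$$

To *scan* $W$ is to probe all the matrices $Q_J$.

The tensor that we scan is a chain of $k$ moment tensors. For $\alpha\in[d]^m$, write $x^\alpha$ for the corresponding entry of $x^{\otimes m}$, and define

$$T_\alpha=\sum_{j=1}^n\|a_j\|^{p-m}a_j^\alpha\,a_ja_j^T,\qquad Z[b,\alpha_1,\dots,\alpha_k,c]=(T_{\alpha_1}\cdots T_{\alpha_k})_{bc}. \tag{3}$$

The *chain tensor* $Z$ has order $\ell$. We also use the following self-adjoint operator on symmetric matrices:

$$\Psi(Y)=\sum_{\alpha\in[d]^m}T_\alpha YT_\alpha .$$

> **Algorithm 1: The Chain Algorithm**
>
> **Input:** the matrix $A$, the exponent $q\ge3$ and the length $k\ge1$.
> **Output:** a unit vector $\hat v$.
>
> - Probe $I$ and all the rows $a_j$.
> - Compute a top eigenmatrix $Y$ of $\Psi$ with $\|Y\|=1$. Probe $Y^2$ and all the vectors $Ya_j$.
> - Scan $Z$.
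> - Return a listed vector $\hat v$ with the largest value of $f$.

Our contributions are as follows.

1. We prove that Algorithm 1 achieves the factor $D^{(q-2)/(8q)+\epsilon}$ for even $q$ and $k=O(1/\epsilon)$.
2. We obtain an exponent strictly below $(q-2)/(4q)$ for every real $q\ge3$.
3. For even $q$, we certify the resulting upper bound by sums of squares of constant degree.
4. For $q=4$, we obtain the factor $d^\epsilon$ relative to the quadratic Christoffel function.
5. We derive a robust mean estimator that assumes only bounded $q$th moments.

### 1.3 Scope of the Guarantees

The first three results hold for every matrix. They answer affirmatively the question of whether the factor of Hopkins and Tiegel can be improved polynomially. They do not determine the optimal exponent, and we prove no lower bound. The degree of the polynomial running time grows as $\epsilon$ decreases.

### 1.4 Structure of This Paper

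We state the approximation guarantees in §2. In §3 we interpret the algorithm and discuss its complexity. Section 4 treats robust mean estimation. All proofs are in §5, and §6 lists open questions.

## 2. Approximation and Certification by the Chain Algorithm

In §2.1 we formulate the quantity to be bounded. In §2.2 we describe what probing and scanning certify, and in §2.3 we estimate the chain tensor. These statements combine into the main theorem in §2.4. Sections 2.5 and 2.6 concern certificates and the Christoffel function.

### 2.1 Problem Formulation

Let $u$ be a unit vector maximizing $f$, and let $F=f(u)$. Let $B$ be the largest value of $f$ on the final list. Thus $0<B\le F$, and the approximation factor is $(F/B)^{1/q}$. Since $u$ is a critical point of $f$ on the sphere,

$$\sum_{j=1}^n|\langle a_j,u\rangle|^p\langle a_j,u\rangle\,a_j=Fu. \tag{4}$$

We count arithmetic operations, treating real powers and symmetric eigendecompositions as exact (see also §3.3).

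### 2.2 What Probing and Scanning Certify

Probing bounds a reweighted scatter matrix in all directions, including the unknown direction $u$.

**Lemma 1.** *If $Q$ has been probed, then*

$$\sum_j(a_j^TQa_j)^{q/2}\le B(\operatorname{tr}Q)^{q/2} \tag{5}$$

*and*

$$\|M(Q)\|_{\rm op}\le B^{2/q}\Big(\sum_j(a_j^TQa_j)^{q/2}\Big)^{p/q}\le B(\operatorname{tr}Q)^{p/2}. \tag{6}$$

Scanning applies this bound once for each mode of a tensor. If $F/B$ is large, then the correlation of a scanned tensor with the corresponding power of $u$ must be exponentially small in its order.

**Lemma 2.** *If a tensor $W$ of order $t$ has been scanned, then*

$$|\langle W,u^{\otimes t}\rangle|\le(B/F)^{t/p}\,\|W\|. \tag{7}$$

*Moreover, for $0\le s\le t$,*

$$\sum_{J\in[n]^s}\|W_J\|^q\le B^s\|W\|^q. \tag{8}$$

### 2.3 The Chain Tensor

In the opposite direction, a large ratio $F/B$ forces the chain tensor to correlate well with $u^{\otimes\ell}$. It is essential that the norm of $Z$ is bounded in terms of $B$ rather than $F$.

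**Lemma 3.** *After running Algorithm 1,*

$$\|Z\|\le B^kD^{(pk+2)/4} \tag{9}$$

*and*

$$\langle Z,u^{\otimes\ell}\rangle\ge B^k(F/B)^{mk/p}D^{-(m-p)k/2}. \tag{10}$$

For even $q$, the right-hand side of (10) is simply $F^k$.

### 2.4 Approximation for Arbitrary Matrices

**Theorem 4.** *Let $q\ge3$ and $k\ge1$ be fixed, and let*

$$\theta=\frac{q-2}{8q}\cdot\frac{(2m-p)k+2}{mk+1}. \tag{11}$$

*For every $A\in\mathbb R^{n\times d}$, Algorithm 1 runs in time $(n+d)^{\ell+O(1)}$ and returns a unit vector $\hat v$ such that*

$$\|A\hat v\|_q\le\|A\|_{2\to q}\le D^{\theta}\,\|A\hat v\|_q .$$

The exponent $\theta$ is always smaller than $(q-2)/(4q)$. For even $q$,

$$\theta=\frac{q-2}{8q}\Big(1+\frac1{(q-2)k+1}\Big)\le\frac{q-2}{8q}+\frac1{8qk}.$$

Table 1 compares it with earlier exponents. Since $D\le\sqrt n$ for $q=4$, the theorem also gives the factor $n^{1/32+\epsilon}$ for the $2\to4$ norm.

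| Method | $q=4$ | $q=6$ | even $q$ |
|---|---|---|---|
| Guth et al. (2025), with sparsification | $1/6$ | $1/5$ | $\frac{q-2}{4(q-1)}$ |
| Hopkins and Tiegel (2026) | $1/8$ | $1/6$ | $\frac{q-2}{4q}$ |
| Algorithm 1, $k=1$ | $1/12$ | $1/10$ | $\frac{q-2}{8(q-1)}$ |
| Algorithm 1, $k\to\infty$ | $1/16$ | $1/12$ | $\frac{q-2}{8q}$ |

*Table 1: Exponents of $d$ in polynomial-time approximation factors.*

### 2.5 Sum-of-Squares Certificates

Some uses of moment bounds require a sum-of-squares proof of the bound. Our analysis can be carried out in this proof system with no loss in the factor.

**Theorem 5.** *Let $q\ge4$ be even, let $B=f(\hat v)$ be the value found by Algorithm 1, and let $\beta=BD^{q\theta}$. Modulo $\|x\|^2-1$, the polynomial $\beta-f(x)$ equals a sum of squares of total degree at most $2q(pk+1)$.*

*Consequently, the sum-of-squares relaxation of this degree for $\max_{\|x\|=1}f(x)$ has value between $F$ and $D^{q\theta}F$.*

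### 2.6 Arbitrarily Small Exponents for a Weaker Benchmark

Let $q=4$. For a unit vector $x$, define

$$\chi(x)=\min\Big\{\sum_j(a_j^TXa_j)^2:\ X\in\mathbb R^{d\times d},\ x^TXx=1\Big\}.$$

This is the Christoffel function of the data for quadratic forms (see Lasserre and Pauwels, 2019, for its uses in data analysis). The choice $X=xx^T$ shows that $\chi(x)\le f(x)$.

**Theorem 6.** *Let $q=4$ and fix an integer $L\ge1$. There is a deterministic algorithm, running in time $(n+d)^{O(2^L)}$, that returns a unit vector $\hat v$ such that*

$$f(\hat v)\ge\frac{\chi(x)}{8\,d^{2/L}}\qquad\text{for every unit vector }x.$$

The function $\chi$ depends only on $\sum_ja_j^{\otimes4}$, and it cannot decrease when rows are added. It is large when part of the data has an independent heavy-tailed component.

To see this, suppose that $n'$ of the rows have the same fourth moments as $\xi x+z$, where $\xi$ is a symmetric random variable independent of the random vector $z$. Given $z$, an admissible quadratic form equals $\xi^2+b\xi+c$ for some $b$ and $c$. Its mean square is therefore at least $\operatorname{Var}(\xi^2)$. Hence $\chi(x)\ge n'\operatorname{Var}(\xi^2)$, whatever $z$ and the remaining rows are.

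## 3. Understanding the Chain Algorithm: Interpretation and Complexity

We give an informal interpretation in §3.1, discuss the extreme chain lengths in §3.2, and count operations in §3.3.

### 3.1 Rows as Noisy Observations of the Maximizer

Take $q=4$. Choose an index $j$ with probability $\langle a_j,u\rangle^4/F$, and let $b=a_j/\langle a_j,u\rangle$. By (4), $\mathbb Eb=u$. By (6), $\mathbb E\langle b,y\rangle^2\le B/F$ for every probed unit vector $y$. Thus $b$ is an unbiased observation of $u$ whose variance is small in every direction that the algorithm examines. We cannot sample $b$, but we can enumerate, up to scaling, all outcomes of a constant number of independent samples. Scanning performs this enumeration.

One link of the chain takes two such observations $b,b'$ and maps a vector $y$ to

$$\sum_j\langle a_j,b\rangle\langle a_j,b'\rangle\langle a_j,y\rangle a_j.$$

In expectation, this multiplies the component along $u$ by $F$. Over a long chain, the root mean square norm grows by at most $B\sqrt D\cdot B/F$ per link. The mean cannot outgrow the root mean square, so $(F/B)^2\le\sqrt D$ in the limit. This is the exponent $1/16$.

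### 3.2 Short and Long Chains

For $k=0$ the chain tensor is the identity matrix, and scanning it amounts to probing $I$ and the rows. Lemma 2 then gives $1\le(B/F)^{2/p}\sqrt d$, which is exactly the factor $d^{(q-2)/(4q)}$. To our understanding, this level is essentially the algorithm of Hopkins and Tiegel (2026).

For long chains, the power of $d$ in (9) cannot be improved. If $\sum_ja_j^{\otimes4}$ is the fourth moment tensor of a standard Gaussian, then $B=F=3$ and $\Psi(I)=(3d+6)I$. Therefore $\|Z\|^2=d(3d+6)^k$. An exponent below $1/16$ would thus need more than a better general bound on $\|Z\|$.

### 3.3 Complexity of Algorithm 1

The tensor $Z$ has $d^\ell$ entries. At depth $s$, scanning creates $n^s$ tensors with $d^{\ell-s}$ entries each. A probe, including the evaluation of $f$ on its vectors, takes $O(nd^2+d^3)$ operations. The operator $\Psi$ acts on a space of dimension at most $d^2$. The total is $(n+d)^{\ell+O(1)}$.

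Exact eigenvectors are not essential to Theorem 4. The eigenbasis of $Q$ can be replaced by the directions in any decomposition of $Q$ into positive rank-one terms, such as a Cholesky decomposition. If each top eigenvector or eigenmatrix is replaced by one whose Rayleigh quotient is within a factor $1-\delta$ of optimal, then the proof holds with $B/(1-\delta)$ in place of $B$.

## 4. Robust Mean Estimation under Bounded Moments

We use Algorithm 1 inside the standard filtering scheme (Diakonikolas et al., 2017; Steinhardt et al., 2018).

> **Algorithm 2: Filtering by the $q$th Moment**
>
> **Input:** points $y_1,\dots,y_n\in\mathbb R^d$.
> **Output:** an estimate $\hat\mu$.
>
> Set $w_i=1/n$ for all $i$, and repeat:
>
> - Let $\mu_w=\sum_iw_iy_i/\sum_iw_i$. Run Algorithm 1 on the rows $w_i^{1/q}(y_i-\mu_w)$ to obtain $\hat v$. If all rows vanish, take any unit vector.
> - Let $\tau_i=|\langle y_i-\mu_w,\hat v\rangle|^q$. If $\sum_iw_i\tau_i\le2^q$, return $\hat\mu=\mu_w$.
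> - Multiply each positive $w_i$ by $1-\tau_i/\max_{j:w_j>0}\tau_j$.

**Theorem 7.** *Let $q\ge3$, and let $x_1,\dots,x_n\in\mathbb R^d$ have mean $\mu$ and satisfy $\frac1n\sum_i|\langle x_i-\mu,v\rangle|^q\le1$ for all unit $v$. Assume that $y_i=x_i$ for all but at most $\eta n$ indices, and that $d^\theta\eta^{1-1/q}\le1/10$. Then Algorithm 2 stops within $n$ rounds, and*

$$\|\hat\mu-\mu\|\le5\,d^\theta\eta^{1-1/q}.$$

**Corollary 8.** *Let $q\ge4$ be even, and let $X$ have mean $\mu$ and satisfy $\mathbb E\langle X-\mu,v\rangle^q\le1$ for all unit $v$. Assume that $d^\theta\eta^{1-1/q}\le1/30$. Take $n\ge100d^q/\eta^2$ independent samples, of which an adversary replaces at most $\eta n$. Then one can compute in polynomial time an estimate that, with probability at least $0.97$, lies within $32\,d^\theta\eta^{1-1/q}$ of $\mu$.*

For $q=4$, the error is $O(d^{1/16+\epsilon}\eta^{3/4})$. Filtering by second moments gives error $O(\sqrt\eta)$. For even $q$ and sufficiently large $k$, our bound improves on this when $\eta\le d^{-1/4-\epsilon}$. With the exponent $(q-2)/(4q)$, the improvement starts only at $\eta\approx d^{-1/2}$.

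## 5. Proofs of Theorems

The statements are proved in the order in which they were made. For $x\in\mathbb R^d$ and $J\in[n]^s$, we write $x_J=\prod_{i=1}^s\langle a_{j_i},x\rangle$.

### 5.1 Proof of Lemma 1

Both claims are trivial for $Q=0$ and are homogeneous in $Q$, so assume that $\operatorname{tr}Q=1$. Write $Q=\sum_i\lambda_iv_iv_i^T$, where the $v_i$ are listed. By convexity of $t\mapsto t^{q/2}$,

$$\sum_j(a_j^TQa_j)^{q/2}\le\sum_i\lambda_if(v_i)\le B.$$

Let $v_0$ be the listed top eigenvector of $M(Q)$. Hölder's inequality with exponents $q/p$ and $q/2$ gives

$$\|M(Q)\|_{\rm op}=\sum_j(a_j^TQa_j)^{p/2}\langle a_j,v_0\rangle^2\le\Big(\sum_j(a_j^TQa_j)^{q/2}\Big)^{p/q}f(v_0)^{2/q}.$$

Since $f(v_0)\le B$, this proves (6). ∎

### 5.2 Proof of Lemma 2

Let $J\in[n]^s$ with $s<t$. By (2) and (6),

$$\sum_j\|W_{(J,j)}\|^p\,a_ja_j^T=M(Q_J)\preceq B\|W_J\|^p\,I. \tag{12}$$

Evaluate both sides at $u$, multiply by $u_J^2$ and sum over $J$. This gives

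$$\sum_{J\in[n]^{s+1}}u_J^2\|W_J\|^p\le B\sum_{J\in[n]^s}u_J^2\|W_J\|^p.$$

For $J\in[n]^t$, the contraction $W_J$ is a scalar. Induction on $s$ therefore yields

$$\sum_{J\in[n]^t}u_J^2|W_J|^p\le B^t\|W\|^p. \tag{13}$$

Next, take the $t$th tensor power of (4) and pair it with $W$:

$$F^t\langle W,u^{\otimes t}\rangle=\sum_{J\in[n]^t}|u_J|^pu_JW_J.$$

Since $q=p+2$, we have

$$|u_J|^{p+1}|W_J|=(u_J^2|W_J|^p)^{1/p}\,(|u_J|^q)^{1-1/p}.$$

Moreover, $\sum_J|u_J|^q=F^t$. As $p\ge1$, Hölder's inequality and (13) imply

$$F^t|\langle W,u^{\otimes t}\rangle|\le B^{t/p}\|W\|\,F^{t(1-1/p)},$$

which is (7).

Finally, (2) and (5) give $\sum_j\|W_{(J,j)}\|^q\le B\|W_J\|^q$. Induction on $s$ proves (8). ∎

### 5.3 Proof of Lemma 3

*Preliminary bounds.* Applying (5) to $I$ gives $\sum_j\|a_j\|^q\le Bd^{q/2}$. Applying it to $a_ja_j^T$ gives $\sum_i|\langle a_i,a_j\rangle|^q\le B\|a_j\|^q$, and the term $i=j$ shows that $\|a_j\|^q\le B$. Therefore

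$$\sum_j\|a_j\|^q\le BD^{q/2},\qquad\sum_{i,j}|\langle a_i,a_j\rangle|^q\le B^2D^{q/2}. \tag{14}$$

The vectors $Ya_j$ and the trace-one matrix $Y^2$ have also been probed. Two applications of (5) give

$$\sum_{i,j}|a_i^TYa_j|^q\le B\sum_j\|Ya_j\|^q\le B^2. \tag{15}$$

*Proof of (9).* For every symmetric matrix $X$, the definition (3) gives

$$\langle X,\Psi(X)\rangle=\sum_{i,j}(\|a_i\|\|a_j\|)^{p-m}\langle a_i,a_j\rangle^m\,(a_i^TXa_j)^2.$$

Since $m$ is even, $\Psi$ is positive semidefinite. Since $m\ge p$, the Cauchy–Schwarz inequality gives

$$\langle X,\Psi(X)\rangle\le\sum_{i,j}|\langle a_i,a_j\rangle|^p(a_i^TXa_j)^2. \tag{16}$$

Let $\rho=\langle Y,\Psi(Y)\rangle$ be the top eigenvalue of $\Psi$. By (16), Hölder's inequality, (14) and (15),

$$\rho\le(B^2D^{q/2})^{p/q}(B^2)^{2/q}=B^2D^{p/2}.$$

Taking $X=I$ in (16) and using (14) gives $\langle I,\Psi(I)\rangle\le B^2D^{q/2}$. The matrices $T_\alpha$ are symmetric, and therefore

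$$\|Z\|^2=\sum_{\alpha_1,\dots,\alpha_k}\operatorname{tr}(T_{\alpha_1}\cdots T_{\alpha_k}T_{\alpha_k}\cdots T_{\alpha_1})=\langle I,\Psi^k(I)\rangle.$$

The spectrum of $\Psi$ lies in $[0,\rho]$, so

$$\|Z\|^2\le\rho^{k-1}\langle I,\Psi(I)\rangle\le B^{2k}D^{(pk+2)/2}.$$

*Proof of (10).* Define the positive semidefinite matrix

$$N(x)=\sum_\alpha x^\alpha T_\alpha=\sum_j\|a_j\|^{p-m}\langle a_j,x\rangle^m\,a_ja_j^T.$$

By (3),

$$\langle Z,x^{\otimes\ell}\rangle=x^TN(x)^kx\qquad\text{for all }x\in\mathbb R^d. \tag{17}$$

Jensen's inequality in an eigenbasis of $N(u)$ gives $\langle Z,u^{\otimes\ell}\rangle\ge(u^TN(u)u)^k$.

Let $\omega_j=\|a_j\|^p\langle a_j,u\rangle^2$ and $\gamma_j=|\langle a_j,u\rangle|/\|a_j\|$. Then

$$F=\sum_j\omega_j\gamma_j^p,\qquad u^TN(u)u=\sum_j\omega_j\gamma_j^m.$$

The first inequality in (6), together with (14), gives $\sum_j\omega_j=u^TM(I)u\le BD^{p/2}$. By Hölder's inequality,

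$$F\le(u^TN(u)u)^{p/m}(BD^{p/2})^{1-p/m}.$$

That is, $u^TN(u)u\ge B(F/B)^{m/p}D^{-(m-p)/2}$. Raising this to the power $k$ proves (10). ∎

### 5.4 Proof of Theorem 4

Apply (7) to $Z$, and substitute (9) and (10). After cancelling $B^k$, we obtain

$$(F/B)^{(\ell+mk)/p}\le D^{(pk+2)/4+(m-p)k/2}.$$

The exponent on the left is $2(mk+1)/p$, and the exponent on the right is $((2m-p)k+2)/4$. Hence $F/B\le D^{q\theta}$, with $\theta$ as in (11). The running time was bounded in §3.3. ∎

### 5.5 Proof of Theorem 5

Here $m=p$ and $\ell=pk+2$. For polynomials in $x$, write $P\succeq P'$ if $P-P'$ is a sum of squares modulo $\|x\|^2-1$. This relation is preserved under multiplication by sums of squares, and in particular by powers of $f=f(x)$.

For even $e$, the binary form $s^e-est^{e-1}+(e-1)t^e$ is nonnegative by convexity. It is therefore a sum of squares of forms. Thus, for any polynomials $s$ and $t$,

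$$s^e\succeq est^{e-1}-(e-1)t^e. \tag{18}$$

We cannot use (4) in this proof system. Instead, we work with the vector of polynomials

$$g=\sum_j\langle a_j,x\rangle^{q-1}a_j.$$

Since $\langle g,x\rangle=f$, expanding $\|g-fx\|^2$ gives

$$\|g\|^2\succeq f^2. \tag{19}$$

*Step 1: one link.* Apply (18) with $e=q$, $s=\langle a_j,g\rangle$ and $t=f\langle a_j,x\rangle$. Summing over $j$ and using (19),

$$g^TN(g)g=\sum_j\langle a_j,g\rangle^q\succeq qf^{q-1}\|g\|^2-(q-1)f^{q+1}\succeq f^{q-1}\|g\|^2. \tag{20}$$

*Step 2: the chain.* We use the identity

$$s^k-kst^{k-1}+(k-1)t^k=(s-t)^2\sum_{i=0}^{k-2}(i+1)t^is^{k-2-i}.$$

Substitute the matrix $s=N(g)$ and the scalar $t=f^{q-1}$, and evaluate the resulting quadratic form at $g$. The matrix $N(g)$ is a sum of terms $zz^T$ with polynomial vectors $z$, and hence so is each of its powers. The right-hand side is therefore a sum of squares. By (17), (20) and (19),

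$$\langle Z,g^{\otimes\ell}\rangle\succeq kt^{k-1}g^TN(g)g-(k-1)t^k\|g\|^2\succeq t^k\|g\|^2\succeq f^{\ell+k}. \tag{21}$$

*Step 3: the scan.* For $J\in[n]^\ell$, apply (18) with $e=p$, $s=Z_J$ and $t=f^kx_J$. Multiply by $x_J^2$ and sum over $J$. We have $\sum_Jx_J^{q-1}Z_J=\langle Z,g^{\otimes\ell}\rangle$ and $\sum_Jx_J^q=f^\ell$. Thus (21) gives

$$\sum_Jx_J^2Z_J^p\succeq pf^{k(p-1)}\langle Z,g^{\otimes\ell}\rangle-(p-1)f^{kp+\ell}\succeq f^{kp+\ell}.$$

On the other hand, (12) is an inequality between quadratic forms, so its slack is a sum of squares. The induction leading to (13) only multiplies it by the squares $x_J^2$ and by positive constants. Hence

$$\sum_Jx_J^2Z_J^p\preceq B^\ell\|Z\|^p.$$

Set $e=kp+\ell=2(pk+1)$. By (9), $B^\ell\|Z\|^p\le B^eD^{p\ell/4}=\beta^e$. We conclude that $f^e\preceq\beta^e$.

*Step 4: taking a root.* By (18),

$$\beta^e\succeq f^e\succeq e\beta^{e-1}f-(e-1)\beta^e.$$

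Dividing by $e\beta^{e-1}$ gives $\beta\succeq f$.

The certificate for (21) has degree at most $q(\ell+k)$, and it was multiplied by $f^{k(p-1)}$. It follows that all terms have degree at most $q(kp+\ell)=2q(pk+1)$. The last assertion of the theorem follows from $B\le F$. ∎

### 5.6 Proof of Theorem 6

*The algorithm.* Probe all the rows, so that $B\ge B_0:=\max_j\|a_j\|^4$. Let $\tau=2^{-L}$. For $J\in[n]^{t}$, write $a_J=a_{j_1}\otimes\cdots\otimes a_{j_t}$.

For each $\lambda=2^iB_0$ with integer $0\le i\le\log_2n$, we construct orthogonal projectors $P_0,\dots,P_L$, where $P_s$ acts on $(\mathbb R^d)^{\otimes2^s}$. Let $P_0=I$. Given $P_s$ with $s<L$, scan it as a tensor of order $2^{s+1}$, and form

$$\Gamma_s=\sum_{J\in[n]^{2^s}}(P_sa_J\otimes P_sa_J)(P_sa_J\otimes P_sa_J)^T.$$

Let $P_{s+1}$ project onto the eigenvectors of $\Gamma_s$ with eigenvalues at least $\tau\lambda^{2^s}$. Finally, return the best listed vector. The running time is $(n+d)^{O(2^L)}$.

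Fix a unit vector $x$. If $\chi(x)<B_0$, there is nothing to prove. Otherwise, since $\chi(x)\le f(x)\le nB_0$, one of the values $\lambda$ satisfies $\lambda\le\chi(x)<2\lambda$. Fix this value, and let

$$r_s=\operatorname{rank}P_s,\qquad \nu_s=\|P_sx^{\otimes2^s}\|^2.$$

*The ranks grow slowly.* By (8),

$$\operatorname{tr}\Gamma_s=\sum_J\|P_sa_J\|^4\le B^{2^s}\|P_s\|^4=B^{2^s}r_s^2.$$

Consequently,

$$r_{s+1}\le\tau^{-1}(B/\lambda)^{2^s}r_s^2. \tag{22}$$

*The projectors do not vanish.* The definition of $\chi$ gives the semidefinite inequality

$$\sum_j(a_j\otimes a_j)(a_j\otimes a_j)^T\succeq\lambda\,(x\otimes x)(x\otimes x)^T.$$

Tensor powers preserve the order between positive semidefinite matrices. Take the $2^s$th power, reorder the factors and conjugate by $P_s\otimes P_s$. We obtain

$$\Gamma_s\succeq\lambda^{2^s}zz^T,\qquad z=(P_sx^{\otimes2^s})^{\otimes2}.$$

For $y=(I-P_{s+1})z$, we have $\langle y,z\rangle=\|y\|^2$. Therefore

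$$\lambda^{2^s}\|y\|^4\le y^T\Gamma_sy\le\tau\lambda^{2^s}\|y\|^2,$$

so that $\|y\|^2\le\tau$. The range of $P_{s+1}$ lies in that of $P_s\otimes P_s$, and hence $P_{s+1}x^{\otimes2^{s+1}}=P_{s+1}z$. It follows that $\nu_{s+1}\ge\nu_s^2-\tau$, and thus

$$1-\nu_{s+1}\le2(1-\nu_s)+\tau.$$

Since $\nu_0=1$, we get $1-\nu_s\le(2^s-1)\tau<1$ for all $s\le L$. In particular, every $r_s$ is at least $1$.

*Conclusion.* Take logarithms in (22), divide by $2^{s+1}$ and sum over $0\le s<L$. This gives

$$0\le2^{-L}\log r_L\le\log d+\log(1/\tau)-\frac L2\log(\lambda/B).$$

Hence $\lambda\le4d^{2/L}B$, and $\chi(x)\le8d^{2/L}B$. ∎

### 5.7 Proof of Theorem 7

Let $R=d^\theta$ and $\kappa=\eta^{1-1/q}$, so that $\eta\le\kappa\le R\kappa\le1/10$. Let $G=\{i:y_i=x_i\}$. We show by induction that

$$\sum_{i\in G}(1/n-w_i)\le\sum_{i\notin G}(1/n-w_i). \tag{23}$$

This holds initially. Assume that it holds at the start of a round. Its right-hand side is at most $\eta$, so $w_G:=\sum_{i\in G}w_i\ge1-2\eta\ge4/5$.

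Let $\sigma=(\sum_iw_i\tau_i)^{1/q}$. By Theorem 4, the current weighted matrix has $2\to q$ norm at most $R\sigma$. Let $\delta_i=1/n-w_i$ for $i\in G$, and $\delta_i=1/n$ otherwise. Then $0\le\delta_i\le1/n$ and $\sum_i\delta_i\le2\eta$. The definitions of $\mu$ and $\mu_w$ give

$$w_G(\mu_w-\mu)=\sum_{i\notin G}w_i(y_i-\mu_w)-\sum_{i=1}^n\delta_i(x_i-\mu).$$

Pair each sum with a unit vector and apply Hölder's inequality. The two sums have norms at most $\kappa R\sigma$ and $2\kappa$, respectively. Thus

$$\|\mu_w-\mu\|\le\tfrac54\kappa(R\sigma+2). \tag{24}$$

If the algorithm stops, then $\sigma\le2$, and (24) is at most $5R\kappa$.

Otherwise $\sigma>2$. By Minkowski's inequality and (24),

$$\Big(\sum_{i\in G}w_i\tau_i\Big)^{1/q}\le1+\|\mu_w-\mu\|\le\frac54+\frac\sigma8<\frac34\sigma.$$

Since $(3/4)^q<1/2$, we have $\sum_{i\in G}w_i\tau_i<\sum_{i\notin G}w_i\tau_i$. The update removes weight in proportion to $w_i\tau_i$, so it preserves (23).

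Each update sets at least one positive weight to zero, while $w_G$ stays positive. Hence there are at most $n$ rounds. ∎

### 5.8 Proof of Corollary 8

Assume that $\mu=0$, and keep the notation $R$ and $\kappa$. Minkowski's inequality gives $\mathbb E\|X\|^q\le d^{q/2}$. Let $X'=X$ if $\|X\|^q\le d^{q/2}/\eta$, and $X'=0$ otherwise. Then $\Pr(X'\ne X)\le\eta$, and Hölder's inequality gives $\|\mathbb EX'\|\le\kappa$.

Truncate the uncorrupted samples in the same way. We have $\|X'^{\otimes q}\|^2\le d^q/\eta^2$ and $\mathbb E\|X'\|^2\le d$. By Chebyshev's inequality, each of the following events has probability at least $0.99$:

- At most $2\eta n$ samples are truncated.
- The empirical $q$th moment tensor of the truncated sample is within Euclidean distance $1$ of $\mathbb EX'^{\otimes q}$.
- The mean of the truncated sample is within $\kappa$ of $\mathbb EX'$.

On these events, the mean of the truncated sample has norm at most $2\kappa$. Its centered $q$th moment in any unit direction is at most $(2^{1/q}+2\kappa)^q\le2^q$. The observed sample differs from it in at most $3\eta n$ points.

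Run Algorithm 2 on the observed points divided by $2$, and double the output. By Theorem 7 with $3\eta$ in place of $\eta$, the error is at most $10R(3\eta)^{1-1/q}+2\kappa\le32R\kappa$. ∎

## 6. Conclusion

We showed that, for even $q$, the $2\to q$ norm of an arbitrary matrix can be approximated in polynomial time with an exponent arbitrarily close to half the best previous one. The bound has a sum-of-squares certificate of constant degree, and it extends the range in which higher moments help efficient robust mean estimation.

The main remaining question is whether the $2\to4$ norm admits a $d^\epsilon$-approximation for every $\epsilon>0$. Theorem 6 constrains any negative answer: on hard instances, the maximum of the quadratic Christoffel function must be polynomially smaller than the maximum fourth moment. It would also be interesting to reach the exponent $(q-2)/(8q)$ when $q$ is not an even integer, and to approach it with a running time whose degree does not depend on $\epsilon$.
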